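# By how much do dual bounds beat envelope bounds? Concave polynomials on polytopes with given vertices

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the minimization of a concave polynomial of degree $d$ over a polytope with given vertices, under convex constraints that have a Slater point, and ask by how much the Lagrangean dual bound exceeds the convex envelope bound. The tangent planes at the vertices turn out to determine this difference, by convex programming, up to a factor of order $d^2$. We find the exact factor, which is 2 for quadratics. For a fixed number of convex quadratic constraints and a known Slater point, one can decide in polynomial time whether the dual bound is strictly better. In that setting the difference can also be estimated within a factor $2d^\alpha$, $0\le\alpha\le2$, in time $S^{O(d^{2-\alpha})}$, where $S$ is the input length. We prove matching lower bounds, already for one strictly convex quadratic constraint on a simplex: the task is NP-hard for every $\alpha<2$, and the exponent $2-\alpha$ cannot be lowered under the Exponential Time Hypothesis.

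**Key words:** Nonconvex duality, Dual bounds, Convex envelope, Concave minimization, Hardness of approximation

## 1. Introduction

This paper deals with the concave minimization problem

$$(P)\qquad \min\{f(x):\ h_i(x)\le 0\ (i=1,\dots,m),\ x\in X\}.$$

Unless stated otherwise, $X\subset\mathbb R^n$ is a polytope with vertices $v_1,\dots,v_N$, the objective $f$ is a polynomial of degree at most $d$ ($d\ge2$) which is concave on $X$, and the $h_i:\mathbb R^n\to\mathbb R$ are convex. We assume that there is a Slater point, i.e., some $\hat x\in X$ with $h_i(\hat x)<0$ for all $i$.

There are two classical lower bounds for $\min(P)$. The first uses the convex envelope of $f$ on $X$. By Falk and Hoffman (1976), the envelope of a concave function on a polytope is

$$\varphi_f(x)=\min\Big\{\sum_j\mu_jf(v_j):\ \mu\in\Sigma,\ \sum_j\mu_jv_j=x\Big\},\tag{1}$$

where $\Sigma=\{\mu\in\mathbb R^N_+:\sum_j\mu_j=1\}$. Putting $\varphi_f$ in the place of $f$ gives a convex problem $(\bar P)$.

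The second bound is the value $\sup(D)$ of the Lagrangean dual. For a continuous function $g$ on $X$, write

$$\mathcal D(g):=\sup_{\lambda\in\mathbb R^m_+}\ \min_{x\in X}\Big\{g(x)+\sum_{i=1}^m\lambda_ih_i(x)\Big\}.$$

Then $\sup(D)=\mathcal D(f)$, and $\min(\bar P)=\mathcal D(\varphi_f)$ by convex duality. Our subject is the *gain*

$$\Gamma:=\sup(D)-\min(\bar P)\ \ge 0 .$$

Falk (1969) proved that $\Gamma=0$ for linear constraints. Dür (2002, Theorem 4) proved that $\Gamma>0$ if $f$ is strictly concave, the $h_i$ are smooth and strictly convex, $\min(P)>\min(\bar P)$, and a nondegeneracy condition holds, for instance $\min(\bar P)>\min_X\varphi_f$. Since the dual bound is often the more expensive one, she asked for a measure of the gain, at least for concave quadratics.

Other quantitative work addresses different questions. Aubin and Ekeland (1976) and Udell and Boyd (2016) bound $\min(P)-\sup(D)$ for separable problems, and Kannan and Barton (2018) study the convergence orders of both kinds of bounds on shrinking boxes. We know of no earlier estimate of $\Gamma$ within a factor that depends only on the degree. We obtain one from the following construction.

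DEFINITION 1. *For $u\in X$ let $\ell_u(x):=f(u)+\langle\nabla f(u),x-u\rangle$. Let $V_k$ be the set of all averages of at most $k$ vertices of $X$, repetitions allowed. Put*

$$U_k(x):=\min_{u\in V_k}\ell_u(x),\qquad \Delta_k:=\mathcal D(U_k)-\min(\bar P).$$

Evaluating the dual objective function of $f$ is a global optimization problem. For $U_k$ it takes $|V_k|\le(N+1)^k$ convex minimizations, and only $N$ if $k=1$.

EXAMPLE 2. The example of Dür (2002) has $f(x)=-x^2$, $h(x)=x^2-x-2$ and $X=[-2,3]$, with $\min(P)=-4$ and $\min(\bar P)=-8$. From $f+\frac43h=\frac13(x-2)^2-4$ we get $\sup(D)=-4$, so $\Gamma=4$. (The value $-4.2$ reported there belongs to the nonoptimal multiplier $6/5$.)

Here $U_1(x)=\min\{4x+4,\,9-6x\}$. The minimum of $U_1+2h$ is $-3$, which is also the value of $U_1$ at the feasible point $2$. Thus $\Delta_1=5$, and $\frac12\Delta_1\le\Gamma\le\Delta_1$.

Sections 2 and 3 show that these two inequalities hold for every concave quadratic, and determine the constant that replaces $\frac12$ in degree $d$. In particular, $\Delta_1>0$ is necessary and sufficient for the dual bound to be strictly better. Section 4 proves complexity lower bounds for estimating $\Gamma$ by any method.

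## 2. Some results on concave polynomials

Write $d=2r+e$ with $e\in\{0,1\}$. Let $\pi$ be the orthogonal polynomial of degree $r$ for the weight $(1-t)^e$ on $[0,1]$, and let $\theta_d$ be its smallest zero. For instance,

$$\theta_2=\tfrac12,\qquad\theta_3=\tfrac13,\qquad\theta_4=\tfrac12-\tfrac16\sqrt3 .$$

It is classical that $d^2\theta_d$ tends to $5.78\ldots$, the square of the first zero of the Bessel function $J_0$. The next lemma is classical too. Part (a) goes back to Chebyshev, see Szegő (1975, Section 7.72).

LEMMA 3. *Let $w$ be a polynomial which is nonnegative on $[0,1]$.*

*(a) If $\deg w\le d-2$, then $\int_0^1tw(t)\,dt\ge\theta_d\int_0^1w(t)\,dt$. Equality holds for $w^*(t):=(1-t)^e\big(\pi(t)/(t-\theta_d)\big)^2$.*

*(b) If $\deg w\le d-1$, then $w(s)\le d^2\int_0^1w(t)\,dt$ for all $s\in[0,1]$.*

*Moreover, $\theta_d\ge1/(2d^2)$.*

*Proof.* The Gauss rule ($e=0$) or the Gauss–Radau rule ($e=1$) has positive weights and is exact up to degree $d-1$. Its nodes are the zeros of $\pi$, together with $1$ if $e=1$. At all nodes $(t-\theta_d)w(t)$ is nonnegative and $(t-\theta_d)w^*(t)$ vanishes. This gives (a).

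The Legendre polynomials $P_j$, shifted to $[0,1]$, satisfy $|P_j|\le1$. Hence

$$w(s)=\sum_{j=0}^{d-1}(2j+1)P_j(s)\int_0^1wP_j\le d^2\int_0^1w .$$

Finally, normalize $w^*$ to have integral $1$. By (b), $\theta_d=\int_0^1\big(\int_s^1w^*\big)ds\ge\int_0^{1/d^2}(1-d^2s)\,ds=1/(2d^2)$. □

Define

$$\theta_{2,k}:=\frac k{k+1},\qquad\theta_{d,k}:=\max\Big\{\theta_d,\ \frac k{k+6d^2}\Big\}\quad(d\ge3).$$

Note that $\theta_{d,1}=\theta_d$ for all $d$.

THEOREM 4. *For all $k\ge1$ and $x\in X$,*

$$\theta_{d,k}\big(U_k(x)-\varphi_f(x)\big)\ \le\ f(x)-\varphi_f(x)\ \le\ U_k(x)-\varphi_f(x).$$

*Proof.* The second inequality follows from concavity. For the first, fix $x$ and a minimizer $\mu$ in (1). Let $\xi_1,\xi_2,\dots$ be independent random vertices with distribution $\mu$, so that $\mathbb E\xi_j=x$ and $\mathbb Ef(\xi_j)=\varphi_f(x)$. Put $y_j:=(\xi_1+\dots+\xi_j)/j$ and

$$J:=f(x)-\varphi_f(x),\qquad A_j:=\mathbb E\,\ell_{y_j}(x)-\varphi_f(x),\qquad B_j:=\mathbb Ef(y_j)-\varphi_f(x).$$

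We have $B_1=0$, and $B_j\le J$ by Jensen's inequality. Since $y_j\in V_k$ for $j\le k$,

$$U_k(x)-\varphi_f(x)\le\min_{j\le k}A_j .$$

It therefore suffices to prove the following three claims.

*Claim 1: $\theta_dA_1\le J$.* The polynomial $G(t):=\mathbb Ef(\xi_1+t(x-\xi_1))$ is concave on $[0,1]$, and $G'(1)=\langle\nabla f(x),x-\mathbb E\xi_1\rangle=0$. Hence $G'(t)=\int_t^1w$, where $w:=-G''$ is nonnegative on $[0,1]$ and has degree at most $d-2$. This yields

$$A_1=G'(0)=\int_0^1w(t)\,dt,\qquad J=G(1)-G(0)=\int_0^1tw(t)\,dt,$$

and Lemma 3(a) applies.

*Claim 2: $A_k=(1+1/k)J$ if $d=2$.* Let $-Q$ be the quadratic part of $f$. Then $\ell_u(x)-f(x)=Q(u-x)$ and $J=\mathbb EQ(\xi_1-x)$. By independence, $A_k-J=\mathbb EQ(y_k-x)=J/k$.

*Claim 3: $\min_{j\le k}A_j\le(1+6d^2/k)J$.* The polynomial

$$H_j(s):=\mathbb Ef\big((1-s)y_j+s\xi_{j+1}\big)-\varphi_f(x)$$

is concave on $[0,1]$. With $s_j:=1/(j+1)$ it satisfies

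$$H_j(0)=B_j,\qquad H_j(s_j)=B_{j+1},\qquad H_j(1)=0,\qquad H_j(0)+H_j'(0)=A_j .$$

By symmetry, $\mathbb E\langle\nabla f(y_{j+1}),\xi_i\rangle$ is the same for all $i\le j+1$. Therefore

$$H_j'(s_j)=\mathbb E\langle\nabla f(y_{j+1}),\xi_{j+1}-y_j\rangle=0 .$$

Put $w_j:=-H_j''$ and $\rho_j(s):=(1-s)w_j(s)$. Taylor's formula at $0$ and at $s_j$ gives

$$A_j=\int_0^1\rho_j,\qquad B_{j+1}=\int_{s_j}^1\rho_j,\qquad B_{j+1}-B_j=\int_0^{s_j}s\,w_j(s)\,ds.\tag{2}$$

By Lemma 3(b), $0\le\rho_j\le d^2A_j$ on $[0,1]$.

If $k\ge2d^2$, then (2) shows $J\ge B_{k+1}\ge(1-d^2/k)A_k$, and so $A_k\le(1+2d^2/k)J$.

If $k<2d^2$, we use (2) and $w_j\ge\rho_j$ to get, for $j\le k$,

$$\begin{aligned}(j+1)B_{j+1}-jB_j&\ge\int_0^1\min\{1,js\}\,\rho_j(s)\,ds\\&\ge\frac j{2d^2}\int_0^1\min\{1,2d^2s\}\,\rho_j(s)\,ds\ \ge\ \frac{3j}{8d^2}A_j .\end{aligned}$$

The last step holds because $1-\min\{1,2d^2s\}$ has integral $1/(4d^2)$ and $\rho_j\le d^2A_j$. Summing over $j=1,\dots,k$, we find

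$$(k+1)J\ge(k+1)B_{k+1}\ge\frac{3k(k+1)}{16d^2}\min_{j\le k}A_j .$$

Thus $\min_{j\le k}A_j\le6d^2J/k$. □

Several ingredients have appeared before. The inequality $J\le A_1$ is the counterpart of Jensen's inequality due to Dragomir and Goh (1996), and Claim 1 reverses it for polynomials. Claim 2 is the sampling identity used in clustering by Inaba, Katoh and Imai (1994). Ackermann, Blömer and Sohler (2010) extended that approach to Bregman divergences which are comparable to a fixed quadratic form. No such comparability is assumed here.

Averages of $k$ vertices also underlie the approximation schemes on the simplex of Bomze and de Klerk (2002) and de Klerk, Laurent and Parrilo (2006). These need no concavity, but their error is a fraction of the whole range of $f$, which may be much larger than $\Gamma$. The error in Theorem 4 is a fraction of $f(x)-\varphi_f(x)$ at every single point. For this reason it survives arbitrary convex constraints.

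## 3. How much better are dual bounds?

We can now give the measure that Dür asked for.

THEOREM 5. *Let $f$ be a polynomial of degree at most $d$ which is concave on the polytope $X$, and let the $h_i$ be convex with a Slater point in $X$. Then*

$$\theta_{d,k}\,\Delta_k\ \le\ \sup(D)-\min(\bar P)\ \le\ \Delta_k\qquad\text{for all }k\ge1.\tag{3}$$

*In particular, $\sup(D)>\min(\bar P)$ if and only if $\Delta_1>0$. For $k=1$ and every $d\ge2$, the constants $\theta_d$ and $1$ in (3) are best possible, even if $X$ is a simplex, $f$ is strictly concave on $X$, and there is a single strictly convex quadratic constraint.*

*Proof.* The functional $\mathcal D$ is monotone. It is also concave, because the inner minimum in its definition is jointly concave in $(g,\lambda)$. With $\theta:=\theta_{d,k}$, Theorem 4 says that $(1-\theta)\varphi_f+\theta U_k\le f\le U_k$. Hence

$$(1-\theta)\mathcal D(\varphi_f)+\theta\,\mathcal D(U_k)\le\mathcal D(f)\le\mathcal D(U_k),$$

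and subtracting $\mathcal D(\varphi_f)$ gives (3).

For sharpness, define a polynomial $\chi$ of degree $d$ by $\chi''(s)=-w^*(1-s)$ and $\chi(0)=\chi(1)=0$. It is strictly concave on $[0,1]$, and

$$\chi'(0)=\int_0^1tw^*(t)\,dt,\qquad\chi'(0)-\chi'(1)=\int_0^1w^*(t)\,dt .$$

Take $X=\Sigma$, $f(x)=\sum_j\chi(x_j)$ and $h(x)=\|x-z\|^2-\varepsilon^2$, where $z\in\Sigma$ is not a vertex. Then $\varphi_f=0$ and $\min(\bar P)=0$.

If $g$ has Lipschitz constant $L$ on $X$, the multiplier $\lambda=L/(2\varepsilon)$ and weak duality show that $g(z)-L\varepsilon\le\mathcal D(g)\le g(z)$. Therefore $\Gamma/\Delta_1\to f(z)/U_1(z)$ as $\varepsilon\to0$.

If $z$ is the barycenter, Lemma 3(a) gives

$$\frac{f(z)}{U_1(z)}=\frac{N\chi(1/N)}{(1-1/N)\,(\chi'(0)-\chi'(1))}\longrightarrow\theta_d\qquad(N\to\infty).$$

If instead $z$ tends to $v_1$ along an edge, then $1\ge f(z)/U_1(z)\ge f(z)/\ell_{v_1}(z)\to1$. □

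The minimum of $g$ over the feasible set $F$ of $(P)$ is also monotone and concave in $g$. The same proof therefore gives

$$\theta_{d,k}\Delta_k'\le\min(P)-\min(\bar P)\le\Delta_k',\qquad\Delta_k':=\min_{u\in V_k}\min_{x\in F}\ell_u(x)-\min(\bar P).$$

So $\min(\bar P)+\theta_d\Delta'_1$ is a valid lower bound which costs $N+1$ convex programs. For concave quadratics it closes at least half of the gap left by the envelope.

Since $\Delta_k$ is a difference of two optimal values, computing it with small *relative* error needs some care. By a *rational instance* we mean a problem $(P)$ with convex quadratic constraints, given by rational data: the vertices, the monomials of $f$, the coefficients of the $h_i$, and a Slater point. The degree $d$ is written in unary, and the concavity of $f$ on $X$ is promised. Let $S$ be the length of the input. To *estimate $\Gamma$ within a factor $R$* means to compute a number $Z$ with $\Gamma\le Z\le R\,\Gamma$.

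THEOREM 6. *Fix $m$. For rational instances with $m$ constraints, one can decide in polynomial time whether $\sup(D)>\min(\bar P)$. Given $k\ge1$, one can estimate $\Gamma$ within the factor $1+7d^2/k$ in time $S^{O(k)}$.*

*Proof.* For a finite nonempty set $\mathcal C\subset\mathbb Q^N$ put

$$\tau(\mathcal C):=\sup_{\lambda\in\mathbb R_+^m}\ \min_{c\in\mathcal C}\ \min_{\mu\in\Sigma}\Big\{\langle c,\mu\rangle+\sum_i\lambda_ih_i\Big(\sum_j\mu_jv_j\Big)\Big\}.\tag{4}$$

The vectors $(\ell_u(v_j))_j$, $u\in V_k$, give the value $\mathcal D(U_k)$. By (1), the single vector $(f(v_j))_j$ gives $\min(\bar P)$. Both sets can be written down in time $S^{O(k)}$.

By Lemma 9 in the appendix, time $S^{O(k)}$ suffices to decide whether $\Delta_k=0$ and to find $Z$ with $\Delta_k\le Z\le(1+\frac1{7k})\Delta_k$. Now apply Theorem 5, with $k=1$ for the decision problem, and note that $(1+\frac1{7k})(1+6d^2/k)\le1+7d^2/k$. □

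For fixed $m$ and $d$, the gain thus has a polynomial time approximation scheme. For variable $d$ and $0\le\alpha\le2$, taking $k$ of order $d^{2-\alpha}$ gives

$$\text{the factor }\ 2d^\alpha\ \text{ in time }\ S^{O(d^{2-\alpha})}.\tag{5}$$

## 4. How far can the estimate be improved?

The sharpness statement in Theorem 5 concerns one particular estimate. We now show that, under standard hypotheses, no algorithm improves the exponents in (5).

We use the nearly linear PCP theorem of Dinur (2007), combined with the reduction to bounded occurrence of Papadimitriou and Yannakakis (1991). Together they give a constant $\eta\in(0,1)$ and a polynomial time map on 3-CNF formulas with these properties:

- A formula with $M_0$ clauses is sent to one with $M\le M_0(\log M_0)^{O(1)}$ clauses of at most three literals, in which every variable occurs a bounded number of times.
- Satisfiable formulas have satisfiable images.
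- In the image of an unsatisfiable formula, every assignment violates at least $\eta M$ clauses.

The Exponential Time Hypothesis (ETH) implies that satisfiability of 3-CNF formulas with $M_0$ clauses cannot be decided in time $2^{o(M_0)}$, see Impagliazzo, Paturi and Zane (2001).

THEOREM 7. *Let $0\le\alpha<2$. Consider the rational instances in which $X=\{x\in\mathbb R^n_+:\sum_jx_j\le1\}$, the polynomial $f$ is strictly concave on $X$, there is a single strictly convex quadratic constraint, and*

$$\min(P)>\min(\bar P)>\min_X\varphi_f .\tag{6}$$

*(a) It is NP-hard to estimate $\Gamma$ within the factor $2d^\alpha$.*

*(b) Under ETH, there is no $\gamma\in[0,2-\alpha)$ for which this can be done in time $S^{O(d^\gamma)}$.*

Only the values of $f$ on $X$ matter, so these instances lie in the setting in which Dür's theorem asserts $\Gamma>0$.

*Proof.* Take a formula with $M$ clauses produced by the map above. We may assume that $M$ is large. Fix a rational $\beta>1/(2-\alpha)$, and for (b) choose it so that also $\beta\gamma<1$. Put $q:=\lceil M^\beta\rceil$ and $\delta:=q^{-2}$.

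Lemma 10 in the appendix supplies a polynomial $p(a,b)$ of degree $d=O(q\log q)$ which is concave on the triangle $a,b\ge0$, $a+b\le1$ and satisfies there

$$p(a,b)\ge\min\{a,b\},\qquad p(a,b)\le4\delta\ \text{ if }ab=0.\tag{7}$$

By the choice of $\beta$,

$$d^\alpha M\delta\to0\qquad(M\to\infty).\tag{8}$$

*The instance.* Introduce one coordinate for each occurrence of a literal, so that $n\le3M$. Let $\sigma(x)$ be the sum of all coordinates and $\sigma_c(x)$ the sum of those in clause $c$. Let $a_i(x)$ and $b_i(x)$ be the sums over the positive and the negative occurrences of the $i$-th Boolean variable. Define

$$g(x):=\sum_ip\big(a_i(x),b_i(x)\big)+\delta(1-\|x\|^2),\qquad C(x):=M\sum_c\Big(\sigma_c(x)-\frac1{2M}\Big)^2,$$

$$f(x):=g(x)-\sigma(x),\qquad h(x):=C(x)+\delta\|x\|^2+\sigma(x)-\tfrac12 .$$

Then $f$ is strictly concave on $X$, $h$ is strictly convex, and $h(0)=-\frac14$. Each term $p(a_i,b_i)$ involves a bounded number of coordinates. Hence the instance can be written out in time polynomial in $M$.

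*The envelope bound.* Call $x\in X$ *consistent* if $a_i(x)b_i(x)=0$ for all $i$. There are at most $3M$ Boolean variables. So (7) gives $g\ge0$ on $X$, and $g\le13M\delta$ at consistent points. All vertices of $X$ are consistent, and (1) yields

$$-\sigma\le\varphi_f\le-\sigma+13M\delta\quad\text{on }X.\tag{9}$$

Feasible points have $\sigma\le\frac12$. On the other hand, every $x\ge0$ with

$$\sigma_c(x)=\big(\tfrac12-2\delta\big)/M\quad\text{for all }c\tag{10}$$

is feasible, since $h(x)\le4\delta^2+\delta-2\delta\le0$. Thus

$$-\tfrac12\le\min(\bar P)\le-\tfrac12+15M\delta.\tag{11}$$

Next we check (6), using that $M\delta$ is small. By (9) and (11), $\min_X\varphi_f\le-1+13M\delta<\min(\bar P)$. The only feasible vertex is $0$, where $f\ge0>\min(\bar P)$. At every other feasible point, strict concavity gives $f>\varphi_f\ge\min(\bar P)$. As $\min(P)$ is attained, (6) follows.

*Satisfiable formulas.* Fix a satisfying assignment and select one true literal in each clause. The point with property (10) that is supported on the selected occurrences is feasible and consistent. Hence $\sup(D)\le\min(P)\le-\frac12+15M\delta$, and (11) gives

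$$\Gamma\le15M\delta.\tag{12}$$

*Unsatisfiable formulas.* Let $x\in X$ be arbitrary. Set the $i$-th variable to true exactly if $a_i(x)\ge b_i(x)$. The coordinates of the false literals then sum to

$$W:=\sum_i\min\{a_i(x),b_i(x)\}\le g(x).$$

At least $\eta M$ clauses are violated, and their sums $\sigma_c(x)$ add up to at most $W$. By the Cauchy–Schwarz inequality, $\sum_c|\sigma_c(x)-\frac1{2M}|\le\sqrt{C(x)}$. It follows that $W+\sqrt{C(x)}\ge\eta/2$, and hence $W+C(x)\ge\eta^2/16$.

Therefore $f+h\ge-\frac12+\eta^2/16$ on all of $X$. Using the multiplier $\lambda=1$ and (11), we obtain

$$\Gamma\ge\eta^2/16-15M\delta.\tag{13}$$

*Conclusion.* By (8), (12) and (13), an estimate of $\Gamma$ within the factor $2d^\alpha$ is smaller than $\eta^2/32$ exactly if the formula is satisfiable. This proves (a).

For (b), recall that $S=M^{O(1)}$ and $d=O(M^\beta\log M)$. Since $\beta\gamma<1$, we have $S^{O(d^\gamma)}=2^{o(M_0)}$. An algorithm with this running time would contradict ETH. □

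Three further improvements of Theorem 6 are excluded by simpler reductions. The gain cannot be computed exactly, the list of vertices cannot be replaced by inequalities, and the objective cannot be an arbitrary concave function.

THEOREM 8. *Let there be a single convex quadratic constraint with a given Slater point.*

*(a) For rational instances with $d=2$, no algorithm estimates $\Gamma$ within the factor $1+\varepsilon$ in time polynomial in $S$ and $1/\varepsilon$, unless $\mathrm P=\mathrm{NP}$.*

*(b) Deciding whether $\sup(D)>\min(\bar P)$ is coNP-hard if $X$ is a unit cube, given by its inequalities, and $f$ is a separable strictly concave quadratic.*

*(c) The same decision is coNP-hard if $X$ is a simplex and $f$ is a sum of minima of pairs of linear functions.*

*Proof.* (a) Let $A$ be the adjacency matrix of a graph with $n\ge2$ nodes and stability number $\nu$. Let $X$ be the product of the standard simplex $\{x\in\mathbb R^n_+:\sum_jx_j=1\}$ with $[0,n+1]$, and put

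$$f(x,t):=x^T(A+I)x-n\|x\|^2+t,\qquad h(x,t):=n\|x\|^2-t .$$

The eigenvalues of $A+I$ are at most $n$, so $f$ is concave. Every point of $X$ with $t=n+1$ is a Slater point. By (1), $\varphi_f=1-n+t$, and so $\min(\bar P)=2-n$.

By Motzkin and Straus (1965), the minimum of $f+h=x^T(A+I)x$ over the simplex is $1/\nu$. Choosing $t=n\|x\|^2$ shows $\min(P)=\sup(D)=1/\nu$. Hence $\Gamma=n-2+1/\nu$, and an estimate with $\varepsilon=n^{-3}$ determines $\nu$, which is NP-hard to compute.

(b) We adapt the subset sum reduction of Sahni (1974). Given positive integers $a_1,\dots,a_n$ and $b<\sum_ja_j$, let $X=[0,1]^{n+1}$ and

$$f(x,t):=\sum_jx_j(1-x_j)-t^2,\qquad h(x,t):=(\langle a,x\rangle-b)^2+t-\tfrac12 .$$

A Slater point is given by $t=0$ and $x_j=b/\sum_ia_i$. Here $\varphi_f=-t$ and $\min(\bar P)=-\frac12$.

If $\langle a,x\rangle=b$ has no binary solution, then $f+h>-\frac12$ on the compact set $X$, so $\Gamma>0$. If $x$ is a binary solution, then for every $\lambda$ the values of $f+\lambda h$ at $(x,0)$ and $(x,1)$ have mean $-\frac12$, so $\Gamma=0$.

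(c) Repeat the construction of Theorem 7 with $\delta=0$ and $p(a,b)=\min\{a,b\}$. The proofs of (12) and (13) are unchanged. They show that $\Gamma>0$ exactly if the formula is unsatisfiable. □

In (b) and (c) the envelope is an explicit affine function, so the difficulty lies entirely in the comparison with the dual bound. Unless $\mathrm P=\mathrm{NP}$, Dür's sufficient condition cannot be completed to a polynomial time test in either class, and the gain cannot be estimated there in polynomial time within any finite factor.

The degree in Theorem 7 grows with the dimension. We leave open whether the factor $1+\varepsilon$ can be reached in time $K(d,\varepsilon)\,S^{O(1)}$ for some rapidly growing function $K$.

## Appendix

The two lemmas below were needed for Theorems 6 and 7, respectively.

LEMMA 9. *Fix $m$. Let a rational instance, a rational $\varepsilon\in(0,1)$ and two sets $\mathcal C_1,\mathcal C_2$ as in (4) be given, with $\Delta:=\tau(\mathcal C_1)-\tau(\mathcal C_2)\ge0$. In time polynomial in the total input length $L$, one can decide whether $\Delta=0$ and compute $Z$ with $\Delta\le Z\le(1+\varepsilon)\Delta$.*

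*Proof.* We first approximate $\tau(\mathcal C)$. By Dür (2002, Theorem 3), the supremum in (4) is attained at some $\lambda$ with

$$\|\lambda\|_1\le\frac{2\max_{c\in\mathcal C}\|c\|_\infty}{\min_i|h_i(\hat x)|}.$$

The function of $\lambda$ being maximized is concave, with Lipschitz constant $2^{L^{O(1)}}$. At a rational $\lambda\ge0$, its value and a supergradient are obtained from $|\mathcal C|$ convex quadratic programs. These can be solved exactly in polynomial time (Kozlov, Tarasov and Khachiyan, 1979). The ellipsoid method (Grötschel, Lovász and Schrijver, 1988) therefore finds $\tau(\mathcal C)$ with error at most $2^{-b}$ in time polynomial in $L$ and $b$.

It remains to show that either $\Delta=0$ or $\Delta\ge2^{-L^{O(1)}}$. Using $\sum_j\mu_j=1$, write the expression in braces in (4), minus a real number $t$, as $\mu^TK_c(\lambda,t)\mu$. Here $K_c$ is a symmetric matrix whose entries are affine in $(\lambda,t)$. Then $t\le\tau(\mathcal C)$ holds exactly if some $\lambda\ge0$ makes all $K_c(\lambda,t)$, $c\in\mathcal C$, copositive.

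A symmetric matrix fails to be copositive exactly if it has an invertible principal submatrix whose inverse is entrywise nonpositive (Cottle, Habetler and Lemke, 1970). So copositivity is a Boolean combination of sign conditions on minors. After clearing denominators, the minors of the $K_c$ are integer polynomials in $m+1$ variables, of degree at most $N$ and with coefficients of length $L^{O(1)}$.

Now eliminate the $m$ variables $\lambda_i$. By Basu, Pollack and Roy (2006, Theorem 14.16), the half-line $(-\infty,\tau(\mathcal C)]$ is described by sign conditions on integer polynomials in $t$ of degree $L^{O(m)}$ and coefficient length $L^{O(m)}$. These two bounds do not depend on the number of minors, and the elimination need not be carried out.

The endpoint $\tau(\mathcal C)$ must be a root of a nonzero polynomial in this description. Multiplying two such polynomials, we see that $\tau(\mathcal C_1)$ and $\tau(\mathcal C_2)$ are roots of one nonzero integer polynomial of degree and coefficient length $L^{O(1)}$. Distinct roots of such a polynomial are at least $2^{-L^{O(1)}}$ apart (ibid., Section 10.1). □

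LEMMA 10. *Let $q$ be a sufficiently large integer and $\delta=q^{-2}$. In time polynomial in $q$, one can construct a rational polynomial $p(a,b)$ of degree $O(q\log q)$ which is concave on the triangle $a,b\ge0$, $a+b\le1$ and satisfies (7) there.*

*Proof.* Write $s=a+b$ and $u=a-b$. The function

$$p_0:=s-\frac{u^2}{s+\delta}=\frac{4ab+\delta s}{s+\delta}$$

is concave on the triangle, because a square divided by a positive affine function is convex. From $4ab\ge s\min\{a,b\}$ and $s\ge\min\{a,b\}$ we get $p_0\ge\min\{a,b\}$. Also $p_0\le\delta$ if $ab=0$.

To remove the pole, let $T_r$ be the Chebyshev polynomial of degree $r:=20q\lceil\log_2q\rceil$, and put

$$E(s):=\frac{T_r(1-2s)}{T_r(1+2\delta)},\qquad R:=\frac{u^2E(s)}{s+\delta},\qquad p:=p_0+R+\delta(2-a^2-b^2).$$

Since $E(-\delta)=1$, the quotient $(1-E(s))/(s+\delta)$ is a polynomial. Hence $p$ is a rational polynomial of degree $r+1$, computable in time polynomial in $q$.

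We have $T_r(1+2\delta)\ge\frac12(1+2/q)^r\ge\frac12q^{20}$. By Markov's inequality, $E$, $E'$ and $E''$ are $O(r^4q^{-20})$ on $[0,1]$. The partial derivatives of $u^2/(s+\delta)$ of order at most two are $O(\delta^{-3})=O(q^6)$ on the triangle. So $R$ and its Hessian are $O(r^4q^{-14})=o(\delta)$ there.

For large $q$, the function $R+\delta(2-a^2-b^2)$ is therefore concave on the triangle and takes values in $[0,3\delta]$. Adding it to $p_0$ gives a concave function which satisfies (7). □
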